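# Selecting the Eigenvalues of a Spectral Preconditioner for the Conjugate Gradient Method with Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral preconditioner of rank $k$ moves $k$ eigenvalues of a symmetric positive-definite matrix. We study which ones to move when the conjugate gradient method stops after $\ell$ iterations, assuming exact arithmetic and known spectral data.

We first give a polynomial-time selection rule. If some spectral preconditioner of rank $k$ reaches a relative error $\varepsilon\le 1/(2\ell+2)$ in $\ell$ iterations for every right-hand side, then the rule does so with rank $O(k\log 2\ell)$ in $O(\ell\log 2\ell)$ iterations. No rule restricted to extreme eigenvalues has this property.

With no increase in $k$ or $\ell$, we attain the optimal error within a factor $1+\delta$ in time $N^{O(1)}\exp(O(\log^3(2\ell/\delta)))$, where $N$ is the input length. Under the exponential time hypothesis, quasi-polynomial time is necessary, even for a factor $\exp(\ell^{0.99})$ and condition number at most two.

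## 1. Introduction

Let $Ax=b$ be a symmetric positive-definite (SPD) system, solved by the conjugate gradient (CG) method [14] with a prescribed number $\ell$ of iterations. When $k$ eigenpairs can be stored, they may be deflated [18] or used in a spectral preconditioner [9, 10], which sends the $k$ eigenvalues to a common value $\theta$. Two decisions must then be made: which eigenvalues to move, and where to put them.

Diouane, Gürol, Mouhtal and Orban [5] posed both decisions as one optimization problem, whose objective is the energy norm of the error at iteration $\ell$. They showed that the best set of eigenvalues solves a combinatorial approximation problem, and that $\theta$ can then be any root of the associated polynomial. As that set appeared too expensive to compute, they replaced it with the extreme eigenvalues that minimize the remaining condition number. Subsequent work on perturbed matrices [6] and rounding errors [7] refines the choice of $\theta$ and takes the set as given.

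Other selection criteria also rely on substitutes for the error, such as the condition number [13] or a Bregman divergence [4]. Classical bounds show that small outlying eigenvalues delay CG more than large ones [2]. To our knowledge, no efficient selection has been proved competitive with the optimal one. Enumeration examines $\binom nk$ sets. The problem is a special case of least trimmed squares, for which general algorithms take time $n^{O(\ell)}$ [17]. The robust polynomial regression method of [16] requires randomly placed outliers and does not apply.

Our objective is to determine how well the selection problem can be solved. We prove three results.

1. **Logarithmic slack permits polynomial time** (Theorem 3.2). A rule with harmonic weights matches the optimal accuracy using $O(k\log 2\ell)$ eigenvectors and $O(\ell\log 2\ell)$ iterations. This holds for the worst-case right-hand side when the tolerance is at most $1/(2\ell+2)$. It holds for a given right-hand side when the tolerance is small compared with all components of the initial error.
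2. **Without slack, quasi-polynomial time suffices** (Theorem 4.4). For every spectrum and right-hand side, the optimum of [5] can be attained within a factor $1+\delta$. The time is polynomial in the input length and quasi-polynomial in $\ell/\delta$.
3. **Without slack, quasi-polynomial time is necessary** (Theorem 5.4). This assumes the exponential time hypothesis. At rank $k$, it is even hard to distinguish fast convergence from stagnation.

Section 2 recalls the selection problem and its certificates. Sections 3, 4 and 5 present the three results in order, and Section 6 discusses limitations and open questions. All proofs are in Appendix A.

## Notation

We write $A=S\Lambda S^\top\in\mathbb R^{n\times n}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and a fixed orthonormal basis of eigenvectors $s_i$. The solution is $x^*$, the initial guess is $x_0$, and
$$\eta_i=s_i^\top(b-Ax_0),\qquad w_i=\eta_i^2/\lambda_i .$$
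Thus $\|x^*-x_0\|_A^2=\sum_i w_i$. The set $\mathbb P_\ell(0)$ consists of the real polynomials of degree at most $\ell$ with $p(0)=1$, and $H_m=\sum_{j=1}^m1/j$.

Our algorithms receive the $\lambda_i$ and, when needed, the $w_i$ as rational numbers. The bit length of the input is $N$, and $1\le k,\ell<n$. Arithmetic is exact throughout.

## 2. Background

### 2.1. The selection problem

A *spectral preconditioner of rank at most $k$* is an SPD matrix $F=I_n+S\operatorname{diag}(d_i)S^\top$ with at most $k$ nonzero $d_i$. By [5, Section 3], the preconditioned CG iterate satisfies
$$\|x^*-\hat x_\ell(F)\|_A^2=\min_{p\in\mathbb P_\ell(0)}\sum_{i=1}^n w_i\,p\big((1+d_i)\lambda_i\big)^2. \tag{2.1}$$
For $\pi\subseteq\{1,\dots,n\}$, put $F(\theta,\pi)=I_n+\sum_{i\in\pi}(\theta/\lambda_i-1)s_is_i^\top$. If $\theta>0$ is a root of $p\in\mathbb P_\ell(0)$, then (2.1) gives
$$\|x^*-\hat x_\ell(F(\theta,\pi))\|_A^2\le\sum_{i\notin\pi}w_i\,p(\lambda_i)^2. \tag{2.2}$$
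Requiring positive roots costs nothing.

**Lemma 2.1.** *For each $p\in\mathbb P_\ell(0)$ there is $\tilde p\in\mathbb P_\ell(0)$ with $\ell$ roots in $[\lambda_n,\lambda_1]$, counted with multiplicity, such that $|\tilde p|\le|p|$ on that interval.*

We call the eigenvalues with $i\notin\pi$ *kept*, and define
$$E_\ell(\pi)=\min_{p\in\mathbb P_\ell(0)}\Big(\sum_{i\notin\pi}w_i\,p(\lambda_i)^2\Big)^{1/2},\qquad W_\ell(\pi)=\min_{p\in\mathbb P_\ell(0)}\max_{i\notin\pi}|p(\lambda_i)|.$$
Let $E^*_{k,\ell}$ and $W^*_{k,\ell}$ be their minima over $|\pi|\le k$.

By (2.1), (2.2) and Lemma 2.1, $E^*_{k,\ell}$ is the least error attainable by a spectral preconditioner of rank at most $k$. This is the characterization in [5]. The min-max bound for CG is attained by some right-hand side [11], so $W^*_{k,\ell}$ is the least attainable worst-case relative error. The same quantities describe deflation of $k$ eigenvectors.

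### 2.2. Certificates of slow convergence

For a finite set $R\subset(0,\infty)$ and $t\in R$, let
$$c_R(t)=\prod_{u\in R\setminus\{t\}}|1-t/u|^{-1}.$$
This is the modulus at zero of the Lagrange basis polynomial of $t$. Interpolation therefore gives
$$1\le\sum_{t\in R}c_R(t)\,|p(t)|\qquad\text{for all }p\in\mathbb P_{|R|-1}(0). \tag{2.3}$$
The following converse is a weighted form of the classical description of worst-case CG [11].

**Lemma 2.2.** *Let $\tau_i>0$ be rational. Suppose that no $p\in\mathbb P_m(0)$ satisfies $|p(\lambda_i)|\le\tau_i$ for all $i\notin\pi$. Then one can find, in polynomial time, $m+1$ indices outside $\pi$ whose eigenvalues are distinct and form a set $T$ with*
$$\sum c_T(\lambda_i)\,\tau_i<1, \tag{2.4}$$
*the sum being over these indices.*

We call such a set a *certificate*.

## 3. A harmonic selection rule

### 3.1. Removing points from a certificate

A successful selection must meet every certificate. Selecting whole certificates would multiply the rank by a factor of order $\ell$. We show instead that a slightly longer certificate survives the removal of many points, provided the removed positions have a small harmonic sum.

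**Lemma 3.1.** *Let $\ell,h\ge1$ be integers and $\ell'=\lceil 3^h\ell H_\ell\rceil$. Let $T=\{t_0<t_1<\dots<t_{\ell'}\}\subset(0,\infty)$, and let $J\subseteq\{1,\dots,\ell'\}$ satisfy $\sum_{j\in J}1/j\le h$. Then there is $R\subseteq\{t_j:j\notin J\}$ with $|R|=\ell+1$ and*
$$c_R(t)\le\max\{1,c_T(t)\}\qquad\text{for all }t\in R.$$

The lemma makes no assumption on the spacing or range of the points.

### 3.2. The rule and its guarantee

**Algorithm 3.1 (harmonic selection).** The inputs are $\ell$, an integer $h\ge1$, and tolerances $\tau_i>0$.

1. Set $\ell'=\lceil3^h\ell H_\ell\rceil$ and $\pi=\emptyset$. Give every index the charge zero.
2. If some $p\in\mathbb P_{\ell'}(0)$ satisfies $|p(\lambda_i)|\le\tau_i$ for all $i\notin\pi$, return $\pi$.
3. Otherwise compute a certificate $t_0<\dots<t_{\ell'}$. Add $1$ to the charge of the index of $t_0$. Add $1/(hj)$ to that of $t_j$ for $j\ge1$.
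4. Put every index with charge at least $1$ in $\pi$, and go to step 2.

Step 2 is a linear program, and the algorithm does not need to know $k$. Charging a violated constraint is a standard device for covering problems [3]. Lemma 3.1 is what allows a total charge of only $1+H_{\ell'}/h$ per round.

**Theorem 3.2.** *Algorithm 3.1 runs in polynomial time. In each of the following cases, it performs step 3 at most $2k$ times and returns a set with*
$$|\pi|\le 2k\,(1+H_{\ell'}/h).$$

*(a) Suppose $W^*_{k,\ell}\le\varepsilon$ and $0<\varepsilon\le1/(2\ell+2)$, and take $\tau_i=2\varepsilon$. Then $W_{2\ell'}(\pi)\le\varepsilon$.*

*(b) Suppose $E^*_{k,\ell}\le\varepsilon$, all $w_i>0$, and $0<\varepsilon\le\frac19(\sum_i1/w_i)^{-1/2}$. Take $2\varepsilon\le\tau_i\sqrt{w_i}\le3\varepsilon$. Then $E_{2\ell'}(\pi)\le\varepsilon$.*

The preconditioner $F(\theta,\pi)$ attains these errors when $\theta$ is a positive root of a minimizing polynomial.

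The choice $h=1$ gives rank $O(k\log2\ell)$ and $O(\ell\log2\ell)$ iterations. For $\ell\ge2$ and $0<\gamma\le1$, the choice $h=\lceil\gamma\log_3\ell\rceil$ gives rank $O(k/\gamma)$ and $O(\ell^{1+\gamma}\log\ell)$ iterations. None of these bounds involves $n$ or the condition number.

### 3.3. Comparison with extreme eigenvalues

Fix any $K\ge k$. Let $A$ have the eigenvalues $1$ and $2$, each of multiplicity $K+1$, and $k$ simple eigenvalues between them. Then $W^*_{k,2}=0$.

A selection of up to $K$ eigenvalues from the two ends leaves $k+2$ distinct eigenvalues. For small $\varepsilon$, it therefore needs $k+2$ iterations in the worst case, however large $K$ is. By Theorem 3.2 with $\ell=2$ and $h=1$, the harmonic rule needs at most $18$ iterations and fewer than $8k$ eigenvectors.

## 4. An approximation scheme at fixed rank and budget

We now keep $k$ and $\ell$ unchanged. Once $p$ is known, the best $\pi$ consists of the $k$ largest terms $w_ip(\lambda_i)^2$, so we search for the roots of $p$. For a multiset $Y$ of roots, define the potential
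$$U_Y(x)=\sum_{z\in Y}\log|1-x/z|.$$
Separated groups of roots interact through few coefficients, as in the fast multipole method [12]. We enumerate these coefficients in a dynamic program, in the spirit of geometric approximation schemes [1].

Let $0<\delta\le1$, with $1/\delta$ an integer without loss of generality. Put
$$\omega=\frac{\delta}{100\ell},\qquad \Xi=\exp\big(\log(2\ell)\log^2(2\ell/\delta)\big).$$

### 4.1. Discretizing roots and potentials

**Lemma 4.1.** *In time polynomial in $N$ and $\ell/\delta$, one can construct a rational set $Z\subset[\lambda_n,\lambda_1]$ with the following property. For each $z\in[\lambda_n,\lambda_1]$, some $z'\in Z$ satisfies $|1-\lambda_i/z'|\le e^{5\omega}|1-\lambda_i/z|$ for all $i$.*

A *box* is a triple $(a,a',g)$ such that $a,a'\in Z$, the number $g$ is either $\lambda_1$ or a positive difference of points of $Z$, and $0\le a'-a\le(\ell-1)g$. Its interval is $I=[a-g/3,\,a'+g/3]$. A point of $Z$ is *inner* if it lies in $[a,a']$, and *outer* if its distance from $[a,a']$ is at least $g$.

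**Lemma 4.2.** *For each box, one can list two families $\mathcal U$ and $\mathcal V$ of rational vectors in time $N^{O(1)}\Xi^{O(1)}$ such that:*

- *if $Y$ consists of at most $\ell$ outer points, some $u\in\mathcal U$ satisfies $|u-U_Y|\le\omega$ at all eigenvalues in $I$;*
- *if $Y$ consists of at most $\ell$ inner points, some $v\in\mathcal V$ satisfies $|v-U_Y|\le\omega$ at all eigenvalues outside $I$.*

### 4.2. The dynamic program

A *label* consists of a box with interval $I$, an integer $1\le m\le\ell$, and vectors $u\in\mathcal U$ and $v\in\mathcal V$. A *plan* is a labelled binary tree obeying the following rules. Each inequality is imposed at the eigenvalues in the stated set.

- At a leaf, $a=a'=z$ and $\big|v-m\log|1-x/z|\big|\le\omega$ outside $I$. The leaf represents the root $z$ with multiplicity $m$. We set $\phi=u+m\log|1-x/z|$ on $I$.
- At a node with children $1$ and $2$, the intervals $I_1,I_2\subseteq I$ are disjoint, $m=m_1+m_2$, and
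$$|v-v_1-v_2|\le3\omega\ \text{ outside }I,$$
$$|u_1-u-v_2|\le3\omega\ \text{ on }I_1,\qquad |u_2-u-v_1|\le3\omega\ \text{ on }I_2.$$
We set $\phi=u+v_1+v_2$ on $I\setminus(I_1\cup I_2)$.

A plan is *complete* if its top node has $m=\ell$ and $|u|\le\omega$. We then set $\phi=v$ outside the top interval. This defines $\phi$ exactly once at every eigenvalue, possibly as $-\infty$.

**Lemma 4.3.** *Every multiset of $\ell$ points of $Z$ is represented by a complete plan. If a complete plan represents $Y$, then*
$$U_Y-4\ell\omega\le\phi\le U_Y+4\ell\omega$$
*at every eigenvalue.*

Minimizing $\sum_{i\notin\pi}w_ie^{2\phi(\lambda_i)}$ over plans and selections gives our second main result.

**Theorem 4.4.** *A deterministic algorithm, running in time*
$$N^{O(1)}\exp\big(O(\log(2\ell)\log^2(2\ell/\delta))\big),$$
*returns a set $\pi$ with $|\pi|\le k$ and a rational $\theta>0$ such that*
$$\|x^*-\hat x_\ell(F(\theta,\pi))\|_A\le(1+\delta)\,E^*_{k,\ell}.$$
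*The same holds for the worst-case relative error, with $W^*_{k,\ell}$ in place of $E^*_{k,\ell}$.*

Consequently, approximation within a fixed factor greater than one is not NP-hard, unless all of NP has quasi-polynomial algorithms.

## 5. On the hardness of the selection problem

We use the exponential time hypothesis (ETH) in the following form [15]: satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in deterministic time $2^{o(\mu)}$. Given such a formula, put
$$d=13+\lceil3\sqrt\mu\,\rceil.$$
We encode the formula in a spectrum of size $d^{O(d)}$, in three steps.

### 5.1. From formulas to moments

Moment versions of subset sum appear in hardness proofs for Reed–Solomon decoding [8, 19]. Here we need $d$ moments at small integer nodes to encode about $d^2$ clauses. We achieve this by reading the same moments modulo $d$ primes.

**Lemma 5.1.** *In time $d^{O(d)}$ one can construct a set $\mathcal A$ of positive integers bounded by $d^{O(1)}$, and lists $Y_a$, $a\in\mathcal A$, each with at least two integers of modulus $d^{O(d)}$. The formula is satisfiable if and only if there are $y_a\in Y_a$ with*
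$$\sum_{a\in\mathcal A}y_af(a)=0\qquad\text{for all polynomials }f\text{ of degree less than }d. \tag{5.1}$$

### 5.2. From moments to roots and eigenvalues

For a finite set $\Sigma$, write $f_\Sigma(x)=\prod_{z\in\Sigma}(1-x/z)$.

**Lemma 5.2.** *In time $d^{O(d)}$ one can construct disjoint rational sets $\mathcal S,\mathcal T\subset[8/7,8/5]$ of sites and tests, an integer $m<|\mathcal S|$, integer values $\operatorname{val}(z)$ for the sites, thresholds $\beta_t$ for the tests, and $\zeta,\Delta\in(0,1/2)$, such that:*

- *$m$ and $|\mathcal T|$ are $d^{O(1)}$, while $|\mathcal S|$, $|\operatorname{val}(z)|$, $1/\zeta$ and $1/\Delta$ are $d^{O(d)}$;*
- *$\Delta^m\le\beta_t\le1$, and $|1-x/x'|\ge\Delta$ for distinct $x,x'\in\mathcal S\cup\mathcal T$.*

*Call a set $\Sigma$ of $m$ sites admissible if its total value is nonnegative.*

*(i) If the formula is satisfiable, some admissible $\Sigma$ has $|f_\Sigma(t)|\le\beta_t$ for every test $t$.*

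*(ii) Otherwise, every admissible $\Sigma$ has $|f_\Sigma(t)|>(1+\zeta/4)\beta_t$ for some test $t$.*

We next replace sites and tests with tight clusters of eigenvalues. Each kept site attracts many roots, which amplifies the factor $1+\zeta/4$. The rank constraint enforces admissibility.

**Lemma 5.3.** *Fix a rational $\gamma\in(0,1)$. For large $d$, one can construct in time $d^{O(d)}$ integers $k$ and $\ell_0$ with $d^d\le\ell_0\le d^{O(d)}$, at most $\ell_0^2$ distinct rational eigenvalues in $[1,2]$, and a rational $\varepsilon>0$. With $\Gamma=2^{\lceil\ell_0^{1-\gamma/2}\rceil}$, they satisfy $\varepsilon\le\Gamma^{-2}$ and the following.*

*(i) If the formula is satisfiable, there are a selection of at most $k$ eigenvalues and $p_0\in\mathbb P_{\ell_0}(0)$, with roots in $[1,2]$, such that $|p_0|\le2\varepsilon$ at all kept eigenvalues.*

*(ii) Otherwise, every selection of at most $k$ eigenvalues keeps a set $R_0$ of $\ell_0+1$ eigenvalues on which $c_{R_0}\le1/(\Gamma^2\varepsilon)$.*

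### 5.3. The lower bound

Say that an instance *converges* if
$$E^*_{k,\ell}\le\exp(-\ell^{1-\gamma})\,\|x^*-x_0\|_A.$$
Say that it *stagnates for $j$ iterations* if $E^*_{k,j}>\frac12\|x^*-x_0\|_A$.

**Theorem 5.4.** *Assume ETH, and fix a rational $\gamma\in(0,1)$ and an integer $C\ge1$. No deterministic algorithm with running time*
$$N^{O(1)}\exp\big(o((\log\ell/\log\log\ell)^2)\big)$$
*performs any of the following tasks, even when $A$ is diagonal with simple eigenvalues and $x_0=0$.*

*(a) Approximate $E^*_{k,\ell}$ or $W^*_{k,\ell}$ within the factor $\exp(\ell^{1-\gamma})$, when the spectrum lies in $[1,2]$ and $b=(1,\dots,1)^\top$.*

*(b) Distinguish instances that converge from those that stagnate for $\lfloor(2-\gamma)\ell\rfloor$ iterations, when $b=(1,\dots,1)^\top$.*

*(c) Distinguish instances that converge from those that stagnate for $\ell^C$ iterations, when $b$ is part of the input.*

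For a given $\pi$, both $E_j(\pi)^2$ and $W_j(\pi)$ are computable in polynomial time. The lower bound therefore also applies to constructing preconditioners. In particular, by (c), no polynomial-time rule of rank $k$ is competitive with the optimum for all right-hand sides, even with polynomially more iterations.

## 6. Conclusion and perspectives

Under ETH, approximating the design problem of [5] has quasi-polynomial complexity. For small tolerances, logarithmic increases in rank and budget make it tractable. The resulting rule favors small eigenvalues, but weights them by their position in a certificate, so it also selects interior eigenvalues when they matter.

Our algorithms take the spectrum as input, and the hard instances contain exponentially tight clusters. We make no claim about floating-point arithmetic or the cost of computing eigenpairs, and we report no experiments.

Two questions remain open. The first is the exact power of $\log\ell$ in the exponent of the running time, which lies between $2-o(1)$ and $3$ under ETH. The second is whether both logarithmic factors in Theorem 3.2 can be replaced by constants.

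## Appendix A. Proofs

### Proof of Lemma 2.1

Write $p(x)=\prod_{j=1}^\ell(1-y_jx)$ with $y_j\in\mathbb C$, possibly zero. Project each $y_j$ onto the segment $[1/\lambda_1,1/\lambda_n]$. For $x\in[\lambda_n,\lambda_1]$, this does not increase $|1-y_jx|=x|1/x-y_j|$. ∎

### Proof of Lemma 2.2

Delete constraints one at a time while the system stays infeasible, testing by linear programming. By Helly's theorem in the $m$-dimensional affine space $\mathbb P_m(0)$, at most $m+1$ constraints remain. They involve $m+1$ distinct eigenvalues, since otherwise some $p\in\mathbb P_m(0)$ would vanish at all of them.

Let $L_i$ be the Lagrange basis at these points, and let $\sigma=\sum|L_i(0)|\tau_i$. The polynomial $\sigma^{-1}\sum\operatorname{sign}(L_i(0))\,\tau_iL_i$ belongs to $\mathbb P_m(0)$. It would be feasible if $\sigma\ge1$. Hence $\sigma<1$. ∎

### Proof of Lemma 3.1

*Choice of $R$.* Put $j_0=0$ and $u_1=1$. For $i\ge1$, let $j_i$ be the least integer that is at least $u_i$ and not in $J$, and put $u_{i+1}=\lceil j_i(i+1)/i\rceil$. Then $j_i$ is strictly increasing and $j_i/i$ is nondecreasing.

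The integer ranges $[u_i,j_i)$ are disjoint subsets of $J$. With $h_i=\sum_{u_i\le j<j_i}1/j$, we therefore have $\sum_i h_i\le h$ and
$$\frac{j_i}{u_i}=\prod_{u_i\le j<j_i}\Big(1+\frac1j\Big)\le e^{h_i}.$$
Hence $j_1\le e^{h_1}$ and
$$\frac{j_{i+1}}{i+1}\le e^{h_{i+1}}\Big(\frac{j_i}{i}+\frac1{i+1}\Big).$$
Induction gives $j_\ell\le e^h\ell H_\ell\le\ell'$. Take $R=\{t_{j_0},\dots,t_{j_\ell}\}$.

*Comparison of the products.* At $t_0$, all factors $|1-t_0/t_j|$ are less than one, so $c_R(t_0)\le c_T(t_0)$.

Now fix $i\ge1$. Put $x=t_{j_i}$, $\sigma=j_i/i\ge1$, and $\psi_j=\log|1-x/t_j|$ for $j\ne j_i$. Define a step function by
$$\psi(y)=\psi_{\lfloor y\rfloor}\ \text{ on }[0,j_i),\qquad \psi(y)=\psi_{\lceil y\rceil}\ \text{ on }(j_i,\ell'].$$
It is nonincreasing on the first interval. It is nondecreasing and negative on the second. Its integral is $-\log c_T(x)$.

For $q<i$ we have $j_q\le\sigma q$, so $\psi_{j_q}\ge\psi$ on $[\sigma q,\sigma(q+1))$. For $i<q\le\ell$ we have $j_q\ge\sigma q$, so $\psi_{j_q}\ge\psi$ on $(\sigma(q-1),\sigma q]$. These intervals partition $[0,\sigma\ell]\setminus\{j_i\}$, and $j_i\le\sigma\ell\le\ell'$. Consequently,
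$$-\sigma\log c_R(x)=\sigma\sum_{q\ne i}\psi_{j_q}\ge\int_0^{\sigma\ell}\psi\ge\int_0^{\ell'}\psi=-\log c_T(x).$$
Thus $c_R(x)\le c_T(x)^{1/\sigma}\le\max\{1,c_T(x)\}$. ∎

### Proof of Theorem 3.2

If $\ell'\ge n$, step 2 succeeds at once. Otherwise the linear programs have polynomial size. Each round selects the index of $t_0$, so there are at most $n$ rounds.

Let $\pi^*$ and $p^*\in\mathbb P_\ell(0)$ be optimal for the relevant objective. In both cases, $|p^*(\lambda_i)|\le\tau_i/2$ for $i\notin\pi^*$. We claim that every round adds a total charge of at least one to $\pi^*$.

Suppose not. Then the index of $t_0$ is outside $\pi^*$, and the set $J$ of certificate positions belonging to $\pi^*$ satisfies $\sum_{j\in J}1/j<h$. Take $R$ from Lemma 3.1. By (2.3) and (2.4),
$$1\le\sum_{t\in R}\big(1+c_T(t)\big)|p^*(t)|<\sum_{t\in R}|p^*(t)|+\frac12.$$
In case (a), the last sum is at most $(\ell+1)\varepsilon\le1/2$. In case (b), the Cauchy–Schwarz inequality bounds it by $\varepsilon(\sum_i1/w_i)^{1/2}\le1/9$. Both are contradictions, which proves the claim.

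An index is charged only while its charge is below one, and each increment is at most one. Every charge thus stays below two, so there are at most $2k$ rounds. Each round distributes $1+H_{\ell'}/h$, and each selected index holds at least one. This bounds $|\pi|$.

Let $p$ be the polynomial found at termination, and consider $p^2\in\mathbb P_{2\ell'}(0)$. In case (a), $p^2\le4\varepsilon^2\le\varepsilon$ at the kept eigenvalues. In case (b),
$$\sum_{i\notin\pi}w_i\,p(\lambda_i)^4\le81\varepsilon^4\sum_i1/w_i\le\varepsilon^2. \qquad ∎$$

### Proof of Lemma 4.1

Let $\sigma\ge2^{-O(N)}$ be the least distance between distinct points of $X=\{0,\lambda_1,\dots,\lambda_n\}$. Let $Z$ consist of the eigenvalues and those points $\lambda_i\pm\omega\sigma(1+\omega)^j$, $j\ge0$, that lie in $[\lambda_n,\lambda_1]$. Its size and bit length are polynomial in $N$ and $1/\omega$.

Let $\lambda$ be an eigenvalue nearest to $z$. It is also a nearest point of $X$.

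If $|z-\lambda|\le\omega\sigma$, take $z'=\lambda$. The new factor vanishes at $\lambda$, and $|z-z'|\le2\omega|z-y|$ for every other $y\in X$. Otherwise, choose $z'\in Z$ between $\lambda$ and $z$ with $|z-z'|\le\omega|z-\lambda|$. Then the same bound holds for all $y\in X$.

Applying the bound at $y=\lambda_i$ and $y=0$ shows that each factor grows by at most $(1+2\omega)/(1-2\omega)\le e^{5\omega}$. ∎

### Proof of Lemma 4.2

Consider an interval of length at most $\ell g$ whose distance from a set $X$ is at least $g/6$. By doubling lengths from each end toward the midpoint, we can cut it into $O(\log2\ell)$ pieces, each no longer than its distance from $X$. A piece with center $c$ and half-length $r$ then satisfies $|y-c|\ge3r$ for $y\in X$.

*Outer roots.* Cut $I$ in this way, with $X$ the set of outer points. On one piece,
$$U_Y(x)=\sum_{z\in Y}\log\frac{|z-c|}{z}-\sum_{j\ge1}\frac1j\Big[\sum_{z\in Y}\Big(\frac r{z-c}\Big)^j\Big]\Big(\frac{x-c}r\Big)^j.$$
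The constant terms of any two pieces differ by at most $\ell\log(1+2\ell)$.

*Inner roots.* Cut $[a-g/6,a'+g/6]$, with $X=\mathbb R\setminus I$. Assign each root to one piece containing it, and let $Y_c$ be the roots assigned to the piece with center $c$. For $x\notin I$,
$$U_Y(x)=-\sum_{z\in Y}\log z+\sum_c\Big(|Y_c|\log|x-c|-\sum_{j\ge1}\frac1j\Big[\sum_{z\in Y_c}\Big(\frac{z-c}r\Big)^j\Big]\Big(\frac r{x-c}\Big)^j\Big).$$

*Enumeration.* In both formulas, the bracketed coefficients have modulus at most $\ell$, and the terms of order $j$ total at most $\ell3^{-j}$ in modulus. Truncation at order $O(\log(\ell/\omega))$ thus costs at most $\omega/3$.

Keep the integers $|Y_c|$ exact. Round the other coefficients to a mesh $(\omega/\ell)^{O(1)}$ fine enough to cost at most $\omega/3$ in total. One constant term has a range polynomial in $N$ and $\ell/\delta$. Given that term, each of the other $O(\log(2\ell)\log(\ell/\omega))$ coefficients has $(\ell/\omega)^{O(1)}$ possible values.

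Enumerate all these choices, and evaluate each expansion at the relevant eigenvalues to accuracy $\omega/3$. The time is $N^{O(1)}\Xi^{O(1)}$. ∎

### Proof of Lemma 4.3

*Existence.* Split the ordered distinct points of $Y$ at a largest gap, and recurse. For a node, let $[a,a']$ be the hull of its roots. Let $g$ be the gap at which its parent was split, with $g=\lambda_1$ at the top.

The gaps used for splitting do not increase down the tree. Hence the internal gaps of a node are at most $g$, and all other roots are at distance at least $g$. Each node therefore defines a box for which its own roots are inner and all others are outer. The intervals of its children are disjoint and contained in its own.

Choose $u$ and $v$ by Lemma 4.2. The exact potentials are additive, so all the rules hold.

*Accuracy.* In any complete plan, let $Y_\nu$ be the multiset represented below a node $\nu$. Induction from the leaves gives
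$$|v_\nu-U_{Y_\nu}|\le(4m_\nu-3)\omega\quad\text{outside }I_\nu,$$
because $3+(4m_1-3)+(4m_2-3)=4m-3$. Induction from the top then gives
$$|u_\nu-U_{Y\setminus Y_\nu}|\le(4(\ell-m_\nu)+1)\omega\quad\text{on }I_\nu,$$
because $3+4(\ell-m)+1+(4m_2-3)=4(\ell-m_1)+1$. Substituting these bounds in each of the three definitions of $\phi$ proves the claim. ∎

### Proof of Theorem 4.4

For each label and each $j\le k$, store the least value of
$$\sum_{\lambda_i\in I,\ i\notin\pi}w_ie^{2\phi(\lambda_i)}.$$
The minimum is over plans with that top label and sets $\pi$ of at most $j$ indices with eigenvalues in $I$. Each term is evaluated as a rational number within a factor $e^\omega$.

The rules of a plan, and the values of $\phi$ assigned at a node, involve only that node and its children. We can therefore fill the table in order of increasing $m$. For each label, try the leaf option, all compatible pairs of child labels, and all divisions of $j$ among the children and the node. At the node itself, discard the largest terms.

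Finally, minimize over labels that complete a plan, treating the eigenvalues outside the top interval in the same way. The work is polynomial in $N$, $\ell/\delta$ and the number of labels, hence $N^{O(1)}\Xi^{O(1)}$.

Let $\pi$ and $p$ be the resulting selection and polynomial. By Lemmas 2.1 and 4.1, restricting the roots to $Z$ increases the optimum by a factor of at most $e^{5\ell\omega}$. Applying Lemma 4.3 to that restricted optimum and to the output gives
$$\Big(\sum_{i\notin\pi}w_ip(\lambda_i)^2\Big)^{1/2}\le e^{8\ell\omega+\omega+5\ell\omega}E^*_{k,\ell}\le(1+\delta)E^*_{k,\ell}.$$
Take any root of $p$ as $\theta$ and use (2.2).

For the worst-case error, put $w_i=1$ and replace the sums of costs with maxima. ∎

### Proof of Lemma 5.1

*Linear equations.* Introduce a binary unknown for each of the three variable occurrences in each clause. Link consecutive occurrences of a variable by an equality. For each clause, require that its three literal values and two new binary slack unknowns sum to $3$.

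This gives at most $4\mu\le d^2/2$ equations $\sum_v\alpha_{ev}\xi_v=\kappa_e$ in unknowns $\xi_1,\dots,\xi_{5\mu}$, with $\alpha_{ev}\in\{0,\pm1\}$. They are solvable exactly when the formula is satisfiable. Each unknown occurs in one to three equations, and each equation shares unknowns with at most six others. On binary vectors, the two sides of an equation differ by at most $3$. Each equation may therefore be tested modulo any prime greater than $d$.

*Assigning primes.* Take the first $d$ primes greater than $d$. Let $P=d^{O(1)}$ be the largest and $Q=d^{O(d)}$ their product.

Assign to the equations distinct pairs $(q_e,i_e)$, with $q_e$ one of these primes and $1\le i_e\le d$, so that equations sharing an unknown have different primes. A greedy assignment succeeds: at most $d/2$ primes are full, at most six are forbidden, and $d>12$.

By the Chinese remainder theorem, choose:

- $a_v\in(vP^3,(v+1)P^3]$ with $a_v\equiv i_e\pmod{q_e}$ for each equation $e$ containing $\xi_v$;
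- $g_v\in(0,Q)$ with $g_v\equiv\alpha_{ev}\pmod{q_e}$ for these equations, and $g_v\equiv0$ modulo the other primes;
- $b_i$ with $b_i\equiv\kappa_e\pmod q$ if $(q,i)=(q_e,i_e)$, and $b_i\equiv0\pmod q$ if $(q,i)$ is unused.

*Reading the moments.* Let $L_1,\dots,L_d$ be the Lagrange basis at $1,\dots,d$. For an integer $a>d$,
$$L_i(a)=\pm\binom{a-1}{i-1}\binom{a-i-1}{d-i}$$
is an integer of modulus at most $a^d$. The denominator $(i-1)!\,(d-i)!$ of $L_i$ is prime to $Q$. Thus, if $e$ contains $\xi_v$, then modulo $q_e$ the value $L_i(a_v)$ is $1$ for $i=i_e$ and $0$ otherwise.

It follows that, modulo a prime $q\mid Q$, the congruence
$$\sum_v\xi_vg_vL_i(a_v)\equiv b_i\pmod Q \tag{A.1}$$
is the equation assigned to $(q,i)$, or is trivial if that pair is unused. So $\xi$ solves the system if and only if (A.1) holds for all $i$.

Put $\mathcal A=\{1,\dots,d\}\cup\{a_v\}$ and $Y_{a_v}=\{0,g_v\}$. For $i\le d$, let $Y_i$ consist of the integers $y\equiv-b_i\pmod Q$ with $|y|\le Q\sum_va_v^d$. In the basis $L_i$, condition (5.1) reads $y_i=-\sum_vy_{a_v}L_i(a_v)$. This number lies in $Y_i$ exactly when (A.1) holds. ∎

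### Proof of Lemma 5.2

We first work in an auxiliary coordinate. Put
$$m=|\mathcal A|,\qquad G(s)=\prod_{j=1}^d(s+j),\qquad G_j(s)=\frac{G(s)}{s+j},$$
$$B=m+\sum_a\max_{y\in Y_a}|G(a)y|,\qquad \zeta=\frac1{16B^2}.$$
For $a\in\mathcal A$ and $y\in Y_a$, create the site $a+\zeta G(a)y$, with value $G'(a)y$. Create the tests $-j$, for $1\le j\le d$, and $t_a=a+\zeta/2$, for $a\in\mathcal A$. Their thresholds are
$$\tilde\beta_{-j}=(1+\zeta/4)\prod_a(a+j),\qquad \tilde\beta_{t_a}=2\zeta B\prod_{a'\ne a}|a-a'|.$$
All these points are distinct multiples of $\zeta/2$. Write $P_\Sigma(s)=\prod_{z\in\Sigma}(s-z)$.

Suppose that $\Sigma$ has one site for each $a$, with parameter $y_a$. The integers $\Phi_j=\sum_aG_j(a)y_a$ sum to the total value of $\Sigma$. The $G_j$ form a basis of the polynomials of degree less than $d$, so (5.1) holds exactly when every $\Phi_j$ vanishes. Moreover,
$$\frac{|P_\Sigma(-j)|}{\prod_a(a+j)}=\prod_a\big(1+\zeta G_j(a)y_a\big)=1+\zeta\Phi_j+e_j,\qquad |e_j|\le(\zeta B)^2=\frac\zeta{16}. \tag{A.2}$$

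*(i)* Take $y_a$ satisfying (5.1). The total value is zero, and (A.2) handles the tests $-j$. The distances from each $t_a$ to the site chosen for $a$ sum to at most $\zeta B$. Hence
$$|P_\Sigma(t_a)|\le\zeta Be^{\zeta B}\prod_{a'\ne a}|a-a'|\le\tilde\beta_{t_a}.$$

*(ii)* Suppose that an admissible $\Sigma$ has $|P_\Sigma(t)|\le(1+\zeta/4)\tilde\beta_t$ for all tests. Partial fractions give
$$\frac{P_\Sigma(s)}{\prod_a(s-t_a)}=1+\sum_a\frac{r_a}{s-t_a},\qquad|r_a|\le4\zeta B.$$
On each circle $|s-t_a|=1/2$, the sum has modulus at most $8m\zeta B\le1/2$. By Rouché's theorem, each such circle encloses exactly one root of $P_\Sigma$. So $\Sigma$ has one site for each $a$.

Now (A.2) gives $\Phi_j\le5/8$, hence $\Phi_j\le0$. Admissibility gives $\sum_j\Phi_j\ge0$. All $\Phi_j$ therefore vanish, and the formula is satisfiable.

*Change of coordinate.* Choose an integer $D_0=d^{O(1)}$ such that all sites and tests lie in $[-D_0/2,D_0/2]$. Map them to $[8/7,8/5]$ by
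$$x(s)=\Big(\frac34+\frac s{4D_0}\Big)^{-1}.$$
Then $|1-x(t)/x(z)|=x(t)|t-z|/(4D_0)$. The lemma follows with $\beta_{x(t)}=\tilde\beta_t\,(x(t)/(4D_0))^m$ and $\Delta=\zeta/(8D_0)$. ∎

### Proof of Lemma 5.3

*Construction.* Let $V=\max|\operatorname{val}(z)|$ and $M=d^{C'd}$, where $C'$ is a large integer depending on $\gamma$. Put
$$\ell_0=mM+|\mathcal T|,\qquad K=|\mathcal S|(M+V)+1,\qquad n_0=2K|\mathcal S|+2,$$
$$\rho=\Big(\frac\Delta{8n_0}\Big)^{\ell_0},\qquad\varepsilon=\rho^M,\qquad k=\sum_{z\in\mathcal S}(K+\operatorname{val}(z))-mK.$$
Starting at each site $z$ and moving right, place $K+\operatorname{val}(z)$ eigenvalues with spacing $\rho/n_0$. Starting at each test $t$, place $n_0$ eigenvalues with spacing $(\rho/\beta_t)^M/n_0$. Note that $1\le k\le n_0-2$.

The number of eigenvalues is at most $Md^{O(d)}$, with an implied constant independent of $C'$. For large $C'$ and $d$, this is at most $\ell_0^2$. Since $\zeta\ge d^{-O(d)}$, we can also ensure that
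$$(1+\zeta/4)^M\,\frac{(\Delta/2)^{|\mathcal T|}}{4n_0}\ge\Gamma^2. \tag{A.3}$$
In particular, $\Gamma^2\le2^M\le2^{\ell_0}$ and $\varepsilon\le\Gamma^{-2}$. All bit lengths are $d^{O(d)}$.

Every cluster has width at most $\Delta/(8\ell_0)$, so the eigenvalues are distinct and lie in $[1,2]$. For $x$ and $u$ in different clusters, $|1-x/u|$ differs from its value at the two starting points by a relative amount of at most $1/(4\ell_0)$. Each such factor is therefore at least $\Delta/2$. A product of at most $\ell_0$ of them changes by a factor in $[1/2,2]$.

*(i)* Take $\Sigma$ from Lemma 5.2(i), and select all eigenvalues in the other site clusters. By admissibility, there are at most $k$ of them. Put $p_0=f_\Sigma^Mf_{\mathcal T}$. All its linear factors have modulus at most one on $[1,2]$.

On a kept site cluster, $|p_0|\le\rho^M$. On the cluster of a test $t$,
$$|p_0|\le2(\rho/\beta_t)^M|f_\Sigma(t)|^M\le2\varepsilon.$$

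*(ii)* Any selection keeps at least two points of each test cluster, and at least $mK$ points of the site clusters in total. Since
$$(m-1)(K+V)+|\mathcal S|M<mK,$$
there is a set $\Sigma$ of $m$ sites whose clusters each keep at least $M$ points. Put in $R_0$ exactly $M$ kept points from each of these clusters, and one from each test cluster. Add one more point as follows.

- If another site cluster has a kept point, add that point.
- Otherwise the clusters of $\Sigma$ contain at least $mK$ points, so $\Sigma$ is admissible. Take a test $t$ from Lemma 5.2(ii), and add a second kept point of its cluster.

Let $x\in R_0$ be any point other than the two in the cluster of $t$. It shares its cluster with at most $M-1$ points of $R_0$, and with none if that cluster is a test cluster. Thus
$$c_{R_0}(x)^{-1}\ge\Big(\frac\rho{2n_0}\Big)^{M-1}\Big(\frac\Delta2\Big)^{\ell_0}\ge2^{\ell_0}\rho^M\ge\Gamma^2\varepsilon.$$
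For the two points in the cluster of $t$, Lemma 5.2(ii) and (A.3) give
$$c_{R_0}(x)^{-1}\ge\frac{(\rho/\beta_t)^M}{2n_0}\Big(\frac\Delta2\Big)^{|\mathcal T|}\frac{|f_\Sigma(t)|^M}2\ge\Gamma^2\varepsilon. \qquad ∎$$

### Proof of Theorem 5.4

Each instance below is built in time $d^{O(d)}$ and has $N,\ell\le d^{O(d)}$. Hence $\log\ell/\log\log\ell=O(d)$. An algorithm with the stated running time would decide satisfiability in time $\exp(O(d\log d)+o(d^2))=2^{o(\mu)}$, contradicting ETH. We assume throughout that $d$ is large.

*Part (a).* Use the spectrum of Lemma 5.3 with $\ell=\ell_0$. Here $1/2\le w_i\le1$. If the formula is satisfiable, both optima are at most $2\varepsilon\sqrt n$. Otherwise, by (2.3), both are at least $\Gamma^2\varepsilon/(\sqrt2(\ell+1))$. The ratio of these bounds exceeds $\exp(2\ell^{1-\gamma})$.

*Construction for (b) and (c).* Set
$$L=\lceil(\ell_0+1)/\gamma\rceil,\quad\ell=\ell_0+1+L\quad\text{in (b)},$$
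$$\ell=\ell_0+1,\quad L=\ell^C\quad\text{in (c)}.$$
Put $n_1=\ell_0^2+2\ge k+2$ and $\alpha=(\Gamma\varepsilon)^2\le\Gamma^{-2}$. Let $X$ be a large power of two, fixed below, and put $\rho'=\varepsilon(2X)^{-\ell_0-1}$.

Extend the spectrum of Lemma 5.3 with:

- a *low cluster* of $10n_1$ equally spaced points in $[\alpha,\alpha(1+\varepsilon)]$, starting at $\alpha$;
- $L$ *high clusters* of $n_1$ points each, with spacing $X\rho'/n_1$, starting at $X(1+j/L)$ for $0\le j<L$.

All entries of $b$ equal one, except that in (c) they equal $\rho'$ on the high clusters. The dimension $n$ is polynomial in $\ell_0$ and independent of $X$. We have
$$1/\alpha\le\|x^*\|_A^2\le11n_1/\alpha.$$

*Satisfiable formulas.* Multiply $p_0$ by $1-x/\alpha$. In (b), also multiply by $1-x/z$ for the starting point $z$ of each high cluster. This gives $p\in\mathbb P_\ell(0)$ with

- $|p|\le\varepsilon$ on the low cluster;
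- $|p|\le4\varepsilon/\alpha$ at the kept eigenvalues in $[1,2]$;
- $|\eta_ip(\lambda_i)|\le\rho'(2X)^{\ell_0+1}/\alpha=\varepsilon/\alpha$ on the high clusters.

The squared relative error is at most $n\varepsilon^2+16n\varepsilon^2/\alpha\le17n/\Gamma^2$. Since $\ell=O(\ell_0)$, the instance converges.

*Unsatisfiable formulas.* Put $\bar\ell=\ell_0+1+2L\ge(2-\gamma)\ell$ in (b), and $\bar\ell=\ell_0+1+L\ge\ell^C$ in (c). Suppose that a selection of at most $k$ eigenvalues and some $p\in\mathbb P_{\bar\ell}(0)$ give a relative error of at most $1/2$. Then
$$\sum_{i\notin\pi}w_ip(\lambda_i)^2\le\frac{11n_1}{4\alpha},\qquad\text{so}\qquad|\eta_ip(\lambda_i)|\le\sqrt{\lambda_in/\alpha}\quad(i\notin\pi). \tag{A.4}$$
The kept points of the low cluster have total weight at least $8n_1/\alpha$. One of them, $x^\circ$, therefore has $|p(x^\circ)|\le0.6$.

Let $R$ consist of $x^\circ$, the set $R_0$ of Lemma 5.3(ii), and kept points from every high cluster: two in (b), one in (c). Then $|R|=\bar\ell+1$. We bound the three parts of the sum in (2.3).

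First, $c_R(x^\circ)\le(1-2\alpha)^{-n}=1+o(1)$. So $x^\circ$ contributes at most $0.7$.

Second, let $x\in R_0$. For $X\ge8L$, we have $c_R(x)\le6\alpha\,c_{R_0}(x)$. By (A.4), the total contribution of $R_0$ is at most
$$n\,\frac{6\alpha}{\Gamma^2\varepsilon}\sqrt{\frac{2n}\alpha}=\frac{6\sqrt2\,n^{3/2}}{\Gamma}\le0.1.$$

Third, let $x=\lambda_i\in R$ be a high point. The factor $|1-x/u|$ is at least $X/(3\alpha)$ for $u=x^\circ$, at least $X/4$ for $u\in R_0$, and at least $1/(4L)$ for $u$ in another high cluster. In (b), the other point of the same cluster gives a factor of at least $\rho'/(2n_1)$, and $\eta_i=1$. In (c), there is no such point, and $\eta_i=\rho'$. In both cases,
$$\frac{c_R(x)}{\eta_i}\le\frac{3\alpha}X\Big(\frac4X\Big)^{\ell_0+1}(4L)^{2L}\,\frac{2n_1}{\rho'}=\frac{6n_1\alpha\,8^{\ell_0+1}(4L)^{2L}}{\varepsilon X}.$$
By (A.4) and $\sqrt\alpha/\varepsilon=\Gamma$, the high points contribute at most $X^{-1/2}2^{\ell_0^{O(1)}}$ in total. Choose $X\ge8L$, with $\log X$ polynomial in $\ell_0$, so that this is at most $0.1$.

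The right side of (2.3) is then at most $0.9$, a contradiction. The instance therefore stagnates for $\bar\ell$ iterations, and hence for every smaller number. ∎
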